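# A Short Proof of the Firebolt Estimation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firebolt (Kuang et al., 2022) estimates the class balance and the accuracies of $p$ labeling functions from $n$ unlabeled points. Its main theorem bounds the expected parameter error by $\mathcal O\big((\kappa+1)p^5/(\omega^2\sqrt n)\big)$, where $\omega$ is a lower bound on the covariances and $\kappa$ measures the conditioning of a linear system. We give a short proof for the same estimator. It rests on one cancellation in the estimator's formulas and on scalar facts about averages of random signs, and it yields the stronger bound $40(\kappa+1)p^2/(\omega\sqrt n)$. One further paragraph handles misspecified dependencies.

## 1 INTRODUCTION

Weak supervision replaces hand labels with the votes of noisy *labeling functions* (LFs). To weigh these votes, one must estimate the quality of each LF without seeing a true label. Firebolt (Kuang et al., 2022) does so by applying least squares to the logarithms of two-way and three-way covariances. Its central guarantee, Theorem 1 of that paper, bounds the resulting estimation error.

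The original proof derives four concentration lemmas from the matrix Hoeffding inequality and passes the error through six successive bounds. Much of this work goes into controlling the estimated balanced accuracies, whose formula divides by the estimated standard deviation of the label.

However, the later steps of the algorithm undo that division. Once the steps are composed, each estimated accuracy is a sum of two simple products, and its error can be read off in one line. Our contributions are as follows:

- We prove the theorem from scratch. The only probabilistic inputs are the variance of a sample mean and the scalar Hoeffding inequality.
- We improve $p^5/\omega^2$ to $p^2/\omega$ and make the sample size threshold explicit.
- We bound the misspecification error with the triangle inequality, in place of a singular value decomposition argument.

Appendix A discusses related work, and Appendix B contains the complete proofs.

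## 2 BACKGROUND

**Problem Formulation** Let $y\in\{-1,1\}$ be the hidden label and $\lambda\in\{-1,1\}^p$ the LF votes. They follow an Ising model with dependency graph $G^*$, of which we use only the conditional independences. We observe $n$ independent copies of $\lambda$. The target $\mu^*$ is the vector with entries

$$\mu^*_{00}=\mathbb E[y],\qquad \mu^*_{0j}=\mathbb E[y\lambda_j],\qquad \mu^*_{jj}=\mathbb E[\lambda_j],\qquad \mu^*_{jk}=\mathbb E[\lambda_j\lambda_k]\quad(j<k).$$

The balanced accuracy of $\lambda_j$ is $\pi_j^*=\frac12\mathrm P(\lambda_j=1\mid y=1)+\frac12\mathrm P(\lambda_j=-1\mid y=-1)$. Vector norms are Euclidean.

**Conditional Independence** Call a pair or triplet $e$ of LFs a *row* if $G^*$ makes its members independent given $y$. There are $N\le p^3/6$ rows. For any pair or triplet, let

$$c_e^*=\mathbb E\prod_{j\in e}(\lambda_j-\mathbb E\lambda_j),$$

and let $\hat c_e$ be the same quantity under the empirical distribution. These are entries of the covariance matrices $\Sigma^*,\hat\Sigma$ and tensors $T^*,\hat T$. The vectors $c^*,\hat c\in\mathbb R^N$ list them over the rows. The design matrix $M^*$ acts on $t=(t_0,\dots,t_p)$ by

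$$(M^*t)_{jk}=t_j+t_k,\qquad (M^*t)_{jkl}=t_0+t_j+t_k+t_l.$$

**Assumptions** We take the following from Kuang et al. (2022).

- Every LF beats random guessing: $\pi_j^*>1/2$.
- The positive class is the minority: $-1<\mu^*_{00}<0$.
- $M^*$ has full column rank, so $\kappa=\sigma_{\min}^{-1}(M^*)$ is finite. This forces $p\ge3$ and $N\ge4$.
- $c_e^*\ge\omega$ for every row, where $\omega\in(0,1]$ is their $\omega_{\min}$.

## 3 THE FIREBOLT ESTIMATOR

We recall Algorithm 1 of Kuang et al. (2022). The estimates $\hat\mu_{jj}$ and $\hat\mu_{jk}$ are sample means. On the event

$$A=\{\hat c_e>0\text{ for every row }e\},$$

the algorithm computes the least squares solution $\hat t=M^{*\dagger}\log\hat c$, with the logarithm taken entrywise. It then sets

$$
\begin{gathered}
\hat\mu_{00}=\hat m=\frac{-e^{\hat t_0}}{\sqrt{4+e^{2\hat t_0}}},\qquad \hat\sigma=\sqrt{1-\hat m^2},\qquad \hat a_j=2\hat\pi_j-1=\frac{e^{\hat t_j}}{\hat\sigma},\\
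2\hat\alpha_j^\pm-1=\hat a_j\pm(\hat\mu_{jj}-\hat a_j\hat m),\qquad
\hat\mu_{0j}=\frac{1+\hat m}{2}(2\hat\alpha_j^+-1)+\frac{1-\hat m}{2}(2\hat\alpha_j^--1).
\end{gathered}\tag{1}
$$

## 4 THEORY

**Label Model Parameter Estimation Error** The original theorem asserts its bound for $n>n_0$, for some $n_0$ such that the sample and population covariances agree in sign. No sample size makes this agreement certain, since all $n$ vote vectors coincide with positive probability. We therefore treat it as an event, and prove the bound on the event $A$, which contains it.

**Theorem 1.** *Let $K=(\kappa+1)\sqrt N$, and let $n_0$ be the least integer $n\ge3$ with $n/\log n\ge6000K^3/\omega^2$. Under the assumptions of Section 2, for all $n\ge n_0$ we have $\mathrm P(A)\ge1-1/n$ and*

$$\mathbb E\big[\|\hat\mu-\mu^*\|\,\mathbf 1_A\big]\le B_n:=\frac{40(\kappa+1)}{\omega}\,\frac{p^2}{\sqrt n}.$$

*The bound holds for every $n\ge1$ if $A$ is replaced by $A\cap V$, where $V=\{\hat\pi_j\le1\text{ for all }j\}$.*

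Since $p^2/\omega\le p^5/\omega^2$, this proves Theorem 1 of Kuang et al. (2022). Conditioning on $A$, or on any subevent of probability at least $1/2$, costs at most a factor of two. The indicator can also be removed altogether (see the remark in Appendix B.3).

The event $V$ says that the estimated balanced accuracies are valid probabilities. The original proof takes this for granted when it uses $|\hat\pi_j-\pi^*_j|\le1$ at its Eqs. (36) and (40). Under that convention, our bound needs no threshold on $n$.

**Model Misspecification Error** Suppose the supplied graph misses some dependencies. The algorithm then uses a design matrix $\hat M$ consisting of $M^*$ and $s\ge1$ extra rows. Put $\hat\kappa=\sigma_{\min}^{-1}(\hat M)$. Let $A'$ be the event that $A$ holds and $\hat c_e\ge\omega$ on the extra rows, as assumed in Appendix C.2.1 of the original paper.

**Theorem 2.** *Under the assumptions of Section 2, for every $n\ge1$, the estimator computed from $\hat M$ satisfies*

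$$\mathbb E\big[\|\hat\mu-\mu^*\|\,\mathbf 1_{A'\cap V}\big]\le B_n+12\,\hat\kappa\sqrt{(p+1)s}\,|\log\omega|.$$

Under the same convention $V$, this implies the extended form of the original theorem (their Theorem 3), as we check in Appendix B.4.

## 5 CONCLUSION

The Firebolt guarantee follows from a closed form for the estimator and entrywise control of the sample covariances. Neither matrix nor tensor concentration is needed, and the shorter argument gives a better bound.

# Appendix

## A Related Work

**Comparison to Kuang et al. 2022** This is the closest work, and the only earlier proof of the theorem that we know. We keep its step of bounding the least squares error by the norm of the pseudoinverse, which also appears in Ratner et al. (2019) and Kuang et al. (2020). Our scalar Lemma 1 replaces its Lemmas 2–6, which use matrix concentration in the manner of Fu et al. (2020). The closed form (3) below removes the need to bound the errors in $\hat\pi_j$, $\hat\sigma^2$ and $\log\hat\sigma$. Those bounds occupy much of its Lemma 7 and produce its second factor of $1/\omega$. For misspecification, we apply the pseudoinverse directly to the residual of the wrong rows, as Kuang et al. (2020) do to obtain a lower bound for one missed dependency.

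**Comparison to Parisi et al. 2014; Jaffe et al. 2015** The pair and triplet identities rederived in Appendix B.2 come from these two papers, respectively. The population version of (3) is also a short consequence of the sensitivity and specificity formulas of Jaffe et al. They obtain an asymptotic $\mathcal O_P(n^{-1/2})$ rate for a different, spectral estimator.

**Comparison to the Delta Method** We use smoothness near the population moments, and a bound by a power of $n$ elsewhere. This device is classical (Cramér, 1946, Section 27.7). We carry it out directly, to obtain the dependence on $p$, $\kappa$ and $\omega$.

## B Extended Theoretical Results

We first bound the sample covariances (B.1), then put the estimator in closed form (B.2), and finally prove the two theorems (B.3 and B.4).

**Notation** For a nonempty set $I$ of at most three LFs, let $b_I=\mathbb E\prod_{j\in I}\lambda_j$, let $\hat b_I$ be the corresponding sample mean, and let $\delta_I=\hat b_I-b_I$. Put $D=(\sum_{|I|\le2}\delta_I^2)^{1/2}$, which is the error in the directly observed coordinates of $\hat\mu$.

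### B.1 Auxiliary Lemma

Each $\hat b_I$ is an average of $n$ independent signs. The variance formula and the inequality of Hoeffding (1963) give

$$\mathbb E\,\delta_I^2\le1/n,\qquad \mathrm P(|\delta_I|>u)\le2e^{-nu^2/2}\quad(u>0).\tag{2}$$

In particular, $\mathbb ED\le p/\sqrt n$.

**Lemma 1.** *For every pair or triplet $e$ and every $u>0$,*

$$\mathbb E(\hat c_e-c_e^*)^2\le13^2/n,\qquad \mathrm P(|\hat c_e-c_e^*|>13u)\le14e^{-nu^2/2}.$$

*Moreover, if $\hat c_e>0$ then $n^{-3}\le\hat c_e\le1$.*

*Proof.* Expanding the products gives

$$c^*_{jk}=b_{jk}-b_jb_k,\qquad c^*_{jkl}=b_{jkl}-b_jb_{kl}-b_kb_{jl}-b_lb_{jk}+2b_jb_kb_l,$$

and likewise with hats. All factors lie in $[-1,1]$. Changing them one at a time bounds $|\hat c_e-c_e^*|$ by a sum of at most $1+6+6=13$ terms $|\delta_I|$, involving at most seven different sets $I$. The two estimates follow from (2), by Minkowski's inequality and a union bound.

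The expansions also show that $n^3\hat c_e$ is an integer. Finally, a sign $Z$ with mean $b$ has $\mathbb E|Z-b|^2=1-b^2$ and $\mathbb E|Z-b|^3=1-b^4$. Hölder's inequality under the empirical distribution therefore gives $\hat c_e\le1$. □

### B.2 Identifiability and Stability

Write $m=\mu^*_{00}$, $\sigma=\sqrt{1-m^2}$ and $a_j=2\pi_j^*-1\in(0,1]$. Since $y$ takes only two values,

$$\mathbb E[\lambda_j\mid y]=\mu^*_{jj}+a_j(y-m).$$

We have $\mathbb E(y-m)^2=\sigma^2$ and $\mathbb E(y-m)^3=2|m|\sigma^2$. Conditioning on $y$ thus gives, for every $j$ and every row,

$$\mu^*_{0j}=m\mu^*_{jj}+\sigma^2a_j,\qquad c^*_{jk}=\sigma^2a_ja_k,\qquad c^*_{jkl}=2|m|\sigma^2a_ja_ka_l.$$

Define $t^*$ by $e^{t_0^*}=2|m|/\sigma$ and $e^{t_j^*}=\sigma a_j\le1$ for $j\ge1$. Then $M^*t^*=\log c^*$.

On the sample side, the second line of (1) collapses to $\hat\mu_{0j}=\hat a_j+\hat m(\hat\mu_{jj}-\hat a_j\hat m)=\hat m\hat\mu_{jj}+\hat\sigma^2\hat a_j$. The division by $\hat\sigma$ therefore cancels:

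$$\hat\mu_{0j}=\hat m\,\hat\mu_{jj}+\hat\sigma\,e^{\hat t_j},\qquad \mu^*_{0j}=m\,\mu^*_{jj}+\sigma\,e^{t^*_j}.\tag{3}$$

**Lemma 2.** *Let $\hat\mu$ be obtained by (1) from any $\hat t\in\mathbb R^{p+1}$. Put $h=\hat t-t^*$ and $R=\max_{j\ge1}(e^{\hat t_j}-1)_+$. Then*

$$\|\hat\mu-\mu^*\|\le2D+\sqrt{p+1}\,\Big(3\min\{1,\|h\|\}+R\,\mathbf 1_{\{\|h\|>1\}}\Big).$$

*On $V$ we have $R=0$.*

*Proof.* Let $\varphi(x)=\arctan(e^x/2)$. The pairs $(\hat m,\hat\sigma)$ and $(m,\sigma)$ are the values of $(-\sin\varphi,\cos\varphi)$ at $\hat t_0$ and $t_0^*$. Since $\varphi'=\sin\varphi\cos\varphi\in(0,1/2]$, both $|\hat m-m|$ and $|\hat\sigma-\sigma|$ are at most $|h_0|/2$. By (3), for $j\ge1$,

$$\hat\mu_{0j}-\mu^*_{0j}=\hat m\,\delta_j+(\hat m-m)\mu^*_{jj}+(\hat\sigma-\sigma)e^{t_j^*}+\hat\sigma e^{t_j^*}(e^{h_j}-1).$$

If $\|h\|\le1$, then $|e^{h_j}-1|\le2|h_j|$, so this difference is at most $|\delta_j|+3\|h\|$ in absolute value. If $\|h\|>1$, we use instead $|\hat\mu_{0j}|+|\mu^*_{0j}|\le2+e^{\hat t_j}\le3+R$. In both cases $|\hat m-m|\le\min\{1,\|h\|\}$.

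Taking the norm over $j=0,\dots,p$ and adding $D$ for the observed coordinates proves the inequality. On $V$, we have $e^{\hat t_j}=\hat\sigma(2\hat\pi_j-1)\le1$. □

### B.3 Analyzing the Sampling Error

*Proof of Theorem 1.* Let $X=2(\kappa+1)\|\hat c-c^*\|/\omega$. By Lemma 1, $\mathbb EX\le26K/(\omega\sqrt n)$.

**Bounding $\|h\|$** If $X\le1$, then every $\hat c_e\ge\omega/2$, so $A$ holds. The logarithm is $(2/\omega)$-Lipschitz on $[\omega/2,\infty)$, and hence

$$\|h\|=\|M^{*\dagger}(\log\hat c-\log c^*)\|\le\frac{2\kappa}{\omega}\|\hat c-c^*\|\le X.$$

Thus, everywhere on $A$, we have $\min\{1,\|h\|\}\le X$, and $\|h\|>1$ implies $X>1$. Lemma 2 gives

$$\|\hat\mu-\mu^*\|\le2D+3\sqrt{p+1}\,X+\sqrt{p+1}\,R\,\mathbf 1_{\{X>1\}}\qquad\text{on }A.\tag{4}$$

**Bounding the Last Term** On $V$ this term vanishes for every $n$. Without $V$, take $n\ge n_0$, so that $n/\log n\ge6000K^3/\omega^2$. On $A$, Lemma 1 gives $|\log\hat c_e|\le3\log n$. Hence $\|\hat t\|\le3K\log n$ and $R\le n^{3K}$.

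If $X>1$, then some row has $|\hat c_e-c^*_e|>\omega/(2K)$. Lemma 1 with $u=\omega/(26K)$ yields

$$\mathrm P(X>1)\le14N\exp\Big(-\frac{n\omega^2}{1352K^2}\Big)\le n^{1-4K},\tag{5}$$

where we used $14N\le n$. Since $K\ge2$, we obtain $\mathbb E[R\,\mathbf 1_{A\cap\{X>1\}}]\le n^{1-K}\le1/n$. Also $\mathrm P(A^c)\le\mathrm P(X>1)\le1/n$.

**Assembling the Bounds** In either case of the theorem, (4) bounds the expectation by

$$\frac{2p}{\sqrt n}+\frac{78(\kappa+1)\sqrt{(p+1)N}}{\omega\sqrt n}+\frac{\sqrt{p+1}}{n}.$$

For $p\ge3$ we have $(p+1)N\le2p^4/9$, so $78\sqrt{(p+1)N}\le37p^2$. Also $2p+\sqrt{p+1}\le p^2$. The sum is therefore at most $B_n$. □

**Remark** Outside $A$, Firebolt discards the nonpositive entries of $\hat c$. Take the minimum-norm least squares solution there, with $\hat t=0$ if no row remains. Since $A^c\subseteq\{X>1\}$, inequality (4) still holds. As $M^*$ has finitely many submatrices, $R\le n^C$ for a constant $C$ depending only on $M^*$. The exponential in (5) absorbs this power, so $\mathbb E\|\hat\mu-\mu^*\|\le B_n$, with no indicator, for all sufficiently large $n$.

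### B.4 Analyzing the Model Misspecification Error

*Proof of Theorem 2.* Put $L=|\log\omega|$. By full column rank, some row of $M^*$ is a triplet, and every LF belongs to a row, hence to a pair row. Since $c^*_e\ge\omega$ and $t_j^*\le0$ for $j\ge1$, it follows that every coordinate of $t^*$ is at least $-L$.

For an extra row $e$, the number $\exp((\hat Mt^*)_e)$ equals $\sigma^2a_ja_k$ or $2|m|\sigma^2a_ja_ka_l$, and so is at most $1$. On $A'$, both $(\hat Mt^*)_e$ and $\log\hat c_e$ therefore lie in $[-4L,0]$.

Let $\hat q$ list $\log\hat c_e$ over all rows of $\hat M$. Adding rows cannot decrease the smallest singular value, so $\hat\kappa\le\kappa$. When $X\le1$, separating the original rows from the extra ones gives

$$\|h\|=\|\hat M^\dagger(\hat q-\hat Mt^*)\|\le X+4\hat\kappa\sqrt s\,L.$$

Hence $\min\{1,\|h\|\}\le X+4\hat\kappa\sqrt s\,L$ everywhere on $A'$. Apply Lemma 2 with $R=0$, and take expectations as in B.3. □

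For comparison, the first term in Theorem 3 of Kuang et al. (2022) is $233(\kappa+1)p^5/(\omega^2\sqrt n)\ge B_n$. Its second term is

$$\frac{18p^{7/2}}{\omega}\,\hat\kappa\,\big(u_{\max}s+\sigma_{\min}^{-1}(SU)\big)\,\|I-UU^\top\|_2\,L,$$

where $U$ is an orthonormal basis of the range of $\hat M$, $S$ selects rows, and $u_{\max}\ge0$. Here $\sigma_{\min}(SU)\le1$, and $\|I-UU^\top\|_2=1$ because $\hat M$ has more rows than columns. That term is thus at least $18p^{7/2}\hat\kappa L$. Ours is at most $6p^2\hat\kappa L$, since $s\le p^3/6$.

## C Discussion

**Limitation** We have not optimized the constants, the power of $p$, or $n_0$. Theorem 1 does not need the convention $\hat\pi_j\le1$, but Theorem 2 retains it, as does the original argument. The end model generalization bound of Kuang et al. (2022) is a separate result, which we do not treat.
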